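# Sharp consistency thresholds for covariance-free aggregation of Kriging sub-models on uniform designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Products of experts and Bayesian committee machines reduce the cost of Kriging by combining sub-models with weights that depend only on their variances. Bachoc, Durrande, Rullière and Chevalier showed that these predictors are inconsistent for a specially constructed, very unbalanced design, and left open the case of grids and uniform random points. This article settles that case for groups that are regular spatial clusters. For Matérn covariances of any smoothness, in any dimension, with or without measurement errors, a necessary and sufficient condition for consistency is obtained in terms of the number of sub-models. The exact order of the mean square error is found for noiseless data, and for noisy data when the process is rough. The Gaussian covariance, which the earlier result excludes, is also covered. The starting point is an exact consistency criterion for products of experts, valid for every covariance function, design and partition.

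## 1 Introduction

Kriging predicts a Gaussian random field from finitely many observations. It is a standard tool in geostatistics, computer experiments and machine learning (Stein, 1999; Rasmussen and Williams, 2006).

Let $Y$ be a centered Gaussian process on $\mathbb R^d$ with known covariance function $k$, normalized so that $k(x,x)=1$. Let $X$ be a set of $n$ points of $D=[0,1]^d$. The observations are $Y(z)+\xi_z$ for $z\in X$, where the $\xi_z$ are independent $\mathcal N(0,\eta)$ variables, independent of $Y$. The variance $\eta\ge0$ is fixed, and $\eta=0$ means that $Y$ is observed exactly.

Full Kriging requires $O(n^3)$ operations. Aggregation methods split $X$ into groups $X_1,\dots,X_p$ and compute the sub-models and their variances

$$
\begin{aligned}
M_i(x)&=k(x,X_i)\,[k(X_i,X_i)+\eta I]^{-1}\,(Y(X_i)+\xi_{X_i}),\\
v_i(x)&=1-k(x,X_i)\,[k(X_i,X_i)+\eta I]^{-1}\,k(X_i,x).
\end{aligned}
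$$

Nested Kriging (Rullière et al., 2018) takes the best linear combination of the $M_i(x)$, which requires their covariances. Four cheaper methods use only the $v_i(x)$. They are the product of experts (POE; Hinton, 2002), its generalized version (GPOE; Cao and Fleet, 2014), the Bayesian committee machine (BCM; Tresp, 2000) and its robust version (RBCM; Deisenroth and Ng, 2015).

The closest earlier result is Proposition 1 of Bachoc et al. (2017). Under the no-empty-ball property, it constructs a dense design and a partition for which a class of methods containing these four is inconsistent on a set of positive measure. Almost all the points of that design accumulate at one location. Those authors point out that their argument does not apply to grids or to uniformly distributed points.

Later work addresses neighboring questions. Liu et al. (2018), who add the noise variance to each $v_i$, find the limits of the aggregated means for randomly assigned groups. For clustered groups their proposition concerns the aggregated variances, and the deterioration of the mean is reported empirically. Cohen et al. (2020) document this deterioration in experiments and propose other weights. Szabó and van Zanten (2019) analyze products of experts in a white noise model where each sub-model sees the whole signal. Szabó et al. (2023) prove contraction rates when local posteriors are pasted together, and study inverse-variance weights numerically.

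This article determines when the four predictors are consistent on uniform designs with clustered groups. Let $\nu$ be the Matérn smoothness, and set

$$
J=\lceil d/2\rceil-1,\qquad
\lambda=\begin{cases}1&\text{for POE and BCM},\\ \log n&\text{for GPOE and RBCM.}\end{cases}
$$

Under the assumptions of Sect. 3, consistency holds **if and only if** the condition in the following table is met.

| Covariance | $\eta=0$ | $\eta>0$ |
|---|---|---|
| Matérn, $\nu<d/2$ | $p=o(\lambda\, n^{2\nu/d})$ | $p=o(\lambda\, n^{2\nu/(2\nu+d)})$ |
| Matérn, $\nu\ge d/2$, or Gaussian | always | $p=o(n^{d/(d+2J)})$ |

At or above these thresholds, the predictors fail on nearly all of $D$. In the three Matérn cases other than the lower right one, the mean square error is also determined up to constant factors.

Section 2 gives a criterion for arbitrary designs. Section 3 states the results for uniform designs, Sect. 4 discusses other choices of groups, and Sect. 5 concludes. The longer proofs are in the appendix.

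## 2 Covariance-free aggregation and the harmonic mean of the variances

Fix $x$ and omit it from the notation when no confusion can arise. Let $\beta_i=1$ for POE and BCM, and $\beta_i=\frac12\log(1/v_i)$ for GPOE and RBCM. Define

$$
S_a=\sum_{i=1}^p\beta_i v_i^{-a},\qquad T=S_1-S_0,\qquad H=\frac{S_0}{S_1}.
$$

Thus $H$ is a weighted harmonic mean of the variances. As in Bachoc et al. (2017), the predictors are

$$
M_{\mathcal A}=\frac1{S_1}\sum_i\frac{\beta_i}{v_i}M_i\quad\text{(POE, GPOE)},\qquad
M_{\mathcal A}=\frac1{1+T}\sum_i\frac{\beta_i}{v_i}M_i\quad\text{(BCM, RBCM)}. \tag{1}
$$

By convention, $M_{\mathcal A}=Y(x)$ if some $v_i$ is zero, and $M_{\mathcal A}=0$ if $S_1=0$. Write $\|\cdot\|$ for the $L^2$ norm of a random variable, with the design and the groups held fixed. The mean square error is $\mathcal E(x)=\|Y(x)-M_{\mathcal A}(x)\|^2$.

**Proposition 1 (Harmonic mean criterion).** *Consider any covariance function, design, partition and $\eta\ge0$. Assume that all the $v_i$ and $S_1$ are positive.*

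*(i) For POE and GPOE,*
$$H^2\le\mathcal E\le (S_{1/2}/S_1)^2\le H\le1.$$
*These methods are therefore consistent at $x$ if and only if $H\to0$.*

*(ii) For BCM and RBCM, let $\zeta_i=(Y(x)-M_i)/v_i-Y(x)$ and $W=\sum_i\beta_i\zeta_i$. Then $\|\zeta_i\|^2=1/v_i-1$ and*
$$\mathcal E=\frac{1+\|W\|^2}{(1+T)^2}\le 1+p.$$
*Moreover, $\mathcal E\le20H$ whenever $H\le1/2$.*

*(iii) For all four methods, $H\le p/\sum_i v_i^{-1}$.*

*Proof.* Since $M_i$ is an orthogonal projection, $Y(x)-M_i$ has variance $v_i$ and has covariance $v_i$ with $Y(x)$.

(i) The error is the convex combination of the $Y(x)-M_i$ with weights $\beta_i/(v_iS_1)$. Its covariance with $Y(x)$ is $H$, which gives the lower bound. The triangle inequality and $S_{1/2}^2\le S_0S_1$ give the upper bounds.

(ii) Each $\zeta_i$ is uncorrelated with $Y(x)$ and has the stated variance. The identity follows from $(1+T)(Y(x)-M_{\mathcal A})=Y(x)+W$. The triangle and Cauchy–Schwarz inequalities give $\|W\|^2\le S_0T$. Separating the indices with $v_i\ge1/2$ from the others gives

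$$S_0\le p+T, \tag{2}$$

so $\mathcal E\le1+p$. If $H\le1/2$, then $T\ge S_1/2$ and some $v_i$ is at most $1/2$. Hence $S_0\ge1/3$ and $1/S_1\le3H$. It follows that $\mathcal E\le T^{-2}+S_0/T\le36H^2+2H\le20H$.

(iii) This is Chebyshev's sum inequality, because $\beta_i$ is a nondecreasing function of $1/v_i$. ∎

## 3 Consistency and non-consistency on uniform designs

The notation $a\lesssim b$ means that $a\le Cb$ for large $n$, where $C$ does not depend on $n$, on $x$, on the group or on the realized design. The notation $a\asymp b$ means that $a\lesssim b\lesssim a$. The open Euclidean ball is written $B(y,t)$, and $\ell=p^{-1/d}$.

**Assumption 1 (Design and groups).** The design and the groups may be random. They are independent of $Y$ and of the measurement errors.

- **(H1)** There are $c_0,C_0>0$ such that, for all $n$, $y\in D$ and $t\in(0,1]$,
$$\mathbb P\big(c_0nt^d<\#(X\cap B(y,t))<C_0nt^d\big)\ge1-C_0e^{-c_0nt^d}.$$
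- **(H2)** The number of groups satisfies $p\to\infty$ and $p\log n=o(n)$.
- **(H3)** There is $\kappa\in(0,1)$ such that the following holds outside an event whose probability is $O(n^{-a})$ for every $a$. The cube $D$ is the union of compact convex cells $Q_1,\dots,Q_p$ with disjoint interiors. Each $Q_i$ contains $X_i$, contains a ball $B(y_i,\kappa\ell)$, and has diameter at most $\ell/\kappa$.

Condition (H1) holds for regular grids, and more generally for quasi-uniform designs, whose fill and separation distances are both of order $n^{-1/d}$. By Chernoff's inequality, it also holds for independent points with a density bounded above and away from zero. Condition (H3) covers congruent cubes, Voronoi cells of quasi-uniform centers and, when $d=1$, groups of consecutive points of equal size. The cells may depend on $X$.

The risk is
$$R_n=\mathbb E\int_D\mathcal E(x)\,dx,$$
and a method is called consistent if $R_n\to0$. From now on $k$ is stationary with a spectral density, so that $k(x,y)=\int e^{\mathrm i\,\omega\cdot(x-y)}\hat k(\omega)\,d\omega$. All statements remain valid along subsequences of $n$.

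### 3.1 Exact order of the error for Matérn covariances

Assume here that, for some $\nu>0$,

$$\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}\quad\text{on }\mathbb R^d. \tag{3}$$

Set $N=n^{2\nu/d}$ if $\eta=0$, and $N=n^{2\nu/(2\nu+d)}$ if $\eta>0$. The risk of full Kriging has the classical order $1/N$ (see Lemma 2).

**Proposition 2 (Exact order of the risk).** *Assume (H1)–(H3) and (3). If $\eta>0$, assume also that $\nu<d/2$. Then, for each of POE, GPOE, BCM and RBCM,*

$$R_n\asymp\frac1N+\min\Big(1,\frac{p}{\lambda N}\Big)^2. \tag{4}$$

*The upper bound also holds for $\sup_{x\in D}\mathbb E\,\mathcal E(x)$. If $p\gtrsim\lambda N$, then for each $\epsilon>0$ there is $c>0$ such that*

$$\mathbb P\big(\operatorname{vol}\{x\in D:\mathcal E(x)\ge c\}\ge1-\epsilon\big)\to1. \tag{5}$$

There are thus three regimes. A method has the rate of full Kriging exactly when $p\lesssim\lambda\sqrt N$. It is consistent but slower when $\lambda\sqrt N\ll p\ll\lambda N$. It is inconsistent when $p\gtrsim\lambda N$.

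The proof is in Appendix B. The mechanism is the one identified by Bachoc et al. (2017): many poorly informed sub-models outweigh a well informed one. Here the group around $x$ has unnormalized weight of order $\lambda N$, while the distant groups have total weight of order $p$. The role of $2\nu=d$ parallels that of the critical exponent in Shepard's inverse distance interpolation (Farwig, 1986). For the committee machines, one must also show that the errors of the distant groups do not cancel.

**Remark 1 (Comparison with nested Kriging).** The mean square error of nested Kriging is at most $\min_i v_i(x)$. Comparison with the average of the observations in the cell of $x$ shows that it is always consistent under Assumption 1. Under (3), Lemma 2 shows that its risk has order $1/N$ when $\eta=0$ or $p\le n^{d/(2\nu+d)}$.

**Remark 2 (The usual choice $p\asymp\sqrt n$).** Consider exact observations on a regular grid, square blocks and the exponential covariance, for which $\nu=1/2$. In the plane, POE and BCM are inconsistent, GPOE and RBCM have risk of order $(\log n)^{-2}$, and nested Kriging has risk of order $n^{-1/2}$. In dimension three and higher, all four covariance-free methods are inconsistent.

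### 3.2 Smooth covariances and measurement errors

Assume now only that

$$\hat k(\omega)\lesssim(1+|\omega|)^{-2d}\quad\text{on }\mathbb R^d. \tag{6}$$

This includes Matérn covariances with $\nu\ge d/2$. It also includes the Gaussian covariance, which lacks the no-empty-ball property.

**Proposition 3 (A threshold that depends only on the dimension).** *Assume (H1)–(H3) and (6). The following holds for each of the four methods.*

*(i) If $\eta=0$, or if $p=o(n^{d/(d+2J)})$, then $\sup_{x\in D}\mathbb E\,\mathcal E(x)\to0$.*

*(ii) If $\eta>0$ and $p\gtrsim n^{d/(d+2J)}$, then $\mathbb P(\inf_{x\in D}\mathcal E(x)\ge c)\to1$ for some $c>0$.*

The proof is in Appendix C. For $d\le2$, the condition in (i) follows from (H2). For $d=3,4,5$, the thresholds are $n^{3/5}$, $n^{2/3}$ and $n^{5/9}$. They mark the point where one cell can no longer estimate the derivatives of order $J$ of $Y$. Below the threshold, the cells near $x$ extrapolate well enough to outweigh the distant ones collectively.

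Together, Propositions 2 and 3 show that, with measurement errors and $p\asymp\sqrt n$, the four methods are consistent for a Matérn covariance if and only if $\nu\ge d/2$.

**Remark 3.** Bachoc et al. (2017) report increasing errors in an experiment with uniform points, $d=1$, $\nu=3/2$ and $\sqrt n$ groups of consecutive points. This setting lies on the consistent side for every fixed $\eta\ge0$. The increase should therefore not be read as the asymptotic behavior of the predictors (1).

## 4 Influence of the choice of the groups

Clustering is the choice that Bachoc et al. (2017) recommend for nested Kriging. For rough processes and covariance-free methods, it can be the least favorable one.

**Proposition 4 (Arbitrary partitions).** *Let $\eta=0$ and let $X$ be deterministic. Assume (H1), (H2) and (3) with $\nu<\min(1,d/2)$.*

*(i) POE and BCM are consistent for every sequence of partitions into $p$ groups if and only if $p=o(n^{2\nu/d})$.*

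*(ii) If $\max_i\sup_{x\in D}\operatorname{dist}(x,X_i)\to0$, all four methods are consistent, with no further condition on $p$.*

*Proof.* Since $\nu<1$, (3) gives $\|Y(x)-Y(z)\|^2\lesssim|x-z|^{2\nu}$. Hence $v_i\lesssim\operatorname{dist}(x,X_i)^{2\nu}$, and (H1) gives $\min_i v_i\lesssim n^{-2\nu/d}$. By Proposition 1(iii), $H\le\min(p\min_i v_i,\max_i v_i)$. Proposition 1 then yields (ii) and the sufficiency in (i). Necessity follows from Proposition 2, applied to the Voronoi cells of $p$ quasi-uniform centers. ∎

## 5 Concluding remarks

The inconsistency of covariance-free aggregation does not require an unbalanced design. It occurs on regular grids with square blocks, on nearly all of the domain, once the number of groups reaches an explicit threshold. Below that threshold the methods are consistent.

Some questions remain open. Propositions 2 and 3 concern the four standard methods and stationary covariances, whereas the counterexample of Bachoc et al. (2017) allows more general weights and non-stationary covariances. For smooth processes with measurement errors, the threshold has been found, but not the exact rate below it. The effect of estimating the covariance parameters has not been considered.

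## References

Bachoc, F., Durrande, N., Rullière, D., and Chevalier, C. (2017). Properties and comparison of some Kriging sub-model aggregation methods. arXiv:1707.05708.

Cao, Y. and Fleet, D. J. (2014). Generalized product of experts for automatic and principled fusion of Gaussian process predictions. arXiv:1410.7827.

Cohen, S., Mbuvha, R., Marwala, T., and Deisenroth, M. P. (2020). Healing products of Gaussian process experts. *ICML*. arXiv:2102.07106.

Deisenroth, M. P. and Ng, J. W. (2015). Distributed Gaussian processes. *ICML*. arXiv:1502.02843.

Farwig, R. (1986). Rate of convergence of Shepard's global interpolation formula. *Mathematics of Computation*, 46:577–590.

Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14:1771–1800.

Liu, H., Cai, J., Wang, Y., and Ong, Y.-S. (2018). Generalized robust Bayesian committee machine for large-scale Gaussian process regression. *ICML*. arXiv:1806.00720.

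Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rullière, D., Durrande, N., Bachoc, F., and Chevalier, C. (2018). Nested Kriging predictions for datasets with a large number of observations. *Statistics and Computing*, 28:849–867.

Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.

Szabó, B., Hadji, A., and van der Vaart, A. (2023). Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

Szabó, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. *Journal of Machine Learning Research*, 20. arXiv:1711.03149.

Tresp, V. (2000). A Bayesian committee machine. *Neural Computation*, 12:2719–2741.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

## Appendix A: Preliminary results

Individual Kriging variances are bounded below with bump functions and above by local polynomial reproduction. Both techniques are classical in scattered data approximation (see Wendland, 2005). The versions needed here are proved below.

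### A.1 Geometry

By (H2), one can choose $t_n=o(\ell)$ with $\log n\ll nt_n^d\le\log^2n$. Apply (H1) to the balls with centers in a $(t_n/4)$-net of $D$ and radii $2^jt_n/4\le1$, $j\ge0$. Any ball centered in $D$ with radius in $[t_n,1/4]$ lies between two such balls of comparable radii. A union bound thus gives an event $G$, with $\mathbb P(G^c)=O(n^{-a})$ for every $a$, on which the cells of (H3) exist and

$$\#(X\cap B(y,t))\asymp nt^d\qquad\text{for all }y\in D,\ t_n\le t\le1/4. \tag{7}$$

Since $\mathcal E\le1+p$, the event $G^c$ contributes negligibly to all expectations. Unless stated otherwise, the estimates below hold on $G$ for large $n$. A design point interior to $Q_i$ belongs to $X_i$, so $\#X_i\asymp n\ell^d$.

Let $r_i=\operatorname{dist}(x,Q_i)$. Every cell has volume of order $1/p$. Hence a measurable set $E\subset D$ meets at least $cp\operatorname{vol}(E)$ cells, and $\#\{i:r_i\le r\}\lesssim p(r+\ell)^d$. Summation over dyadic shells gives, for $\ell\le\rho\le\sqrt d$,

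$$
\sum_{r_i\le\rho}(r_i+\ell)^{-\gamma}\lesssim p\rho^{d-\gamma}\quad(0\le\gamma<d),\qquad
\sum_i(r_i+\ell)^{-\gamma}\lesssim n^{\gamma/d}\quad(\gamma\ge d). \tag{8}
$$

The case $\gamma=d$ uses $p\log p\lesssim n$.

**Lemma 1.** *There are $\rho_0,c_1>0$ such that, for all $x\in D$ at which the $v_i$ are positive,*
$$\sum_{r_i\ge\rho_0}\beta_i(1/v_i-1)\ge c_1p,\qquad S_0\gtrsim p.$$
*For all four methods, $\sqrt{\mathcal E}\lesssim S_{1/2}/S_1\le\sqrt H\le1$.*

*Proof.* Choose $\rho_1\le1/2$ such that $k(x,z)\ge1/2$ when $|x-z|\le2\rho_1$, and let $\rho_0=\rho_1/4$. At least $cp$ cells meet $\{z\in D:\rho_1/2\le|z-x|\le\rho_1\}$. Each of them has $r_i\ge\rho_0$, and its group has a point within $2\rho_1$ of $x$. Thus $v_i\le1-1/(4+4\eta)$ for these cells, which proves the first two bounds.

By (2), $S_1\le2T+p\lesssim T$. Also $1+\|W\|\le1+S_{1/2}\lesssim S_{1/2}$. The last claim now follows from Proposition 1. ∎

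### A.2 Test functions

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Translations are isometries of $\mathcal H$. To each $f\in\mathcal H$ corresponds a variable $Z_f$ in the closed linear span of $Y$, with $\mathbb E[Z_fY(z)]=f(z)$ and $\|Z_f\|=\|f\|_{\mathcal H}$.

Write $M_i(x)=\sum_{z\in X_i}w_z(Y(z)+\xi_z)$. For any function $f$ on $D$, define

$$\Delta_i(f)=f(x)-\sum_{z\in X_i}w_zf(z),\qquad
\Lambda(f)=\sum_i\beta_i\Big(\frac{\Delta_i(f)}{v_i}-f(x)\Big).$$

For $f\in\mathcal H$, taking the covariances of $Z_f$ with $Y(x)-M_i$, $\zeta_i$ and $W$ gives

$$
|\Delta_i(f)|\le\sqrt{v_i}\,\|f\|_{\mathcal H},\qquad
\Big|\frac{\Delta_i(f)}{v_i}-f(x)\Big|\le\frac{\|f\|_{\mathcal H}}{\sqrt{v_i}},\qquad
|\Lambda(f)|\le\|W\|\,\|f\|_{\mathcal H}. \tag{9}
$$

Furthermore, $v_i=\|Y(x)-\sum w_zY(z)\|^2+\eta\sum w_z^2$. Applying the Cauchy–Schwarz inequality to $f(x)=\Delta_i(f)+\sum w_zf(z)$ gives

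$$v_i\ge\frac{f(x)^2}{\|f\|_{\mathcal H}^2+\eta^{-1}\sum_{z\in X_i}f(z)^2}. \tag{10}$$

When $\eta=0$, this holds without the second term of the denominator, provided that $f$ vanishes on $X_i$. With $X$ in place of $X_i$, it applies to the full Kriging variance $v_{\rm full}$.

Fix a smooth function $\varphi$ with compact support in $B(0,1)$ and $\varphi(0)=1$. Put $\varphi_\rho=\varphi((\cdot-x)/\rho)$. If $r_i\ge\rho$, then $\Delta_i(\varphi_\rho)=1$, so the $i$-th term of $\Lambda(\varphi_\rho)$ equals $\beta_i(1/v_i-1)\ge0$. For $\rho\le\rho_0$, Lemma 1 gives

$$\Lambda(\varphi_\rho)\ge c_1p-\sum_{r_i<\rho}\beta_i\Big|\frac{\Delta_i(\varphi_\rho)}{v_i}-1\Big|. \tag{11}$$

### A.3 Local polynomial predictors

Fix an integer $L\ge0$ and a subset of $B(0,1)$ that is unisolvent for polynomials of degree at most $L$. By continuity of the Vandermonde determinant, the Lagrange polynomials still exist, with uniformly bounded coefficients, when each point moves by less than some small $\epsilon_L>0$.

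After rescaling, every ball $B(y,t)$ contains a system of disjoint balls of radius $\epsilon_Lt$ with the following property. Any choice $(u_j)$ of one point in each of them, called a *stencil*, has Lagrange polynomials $l_j$ such that

$$|\partial^al_j(z)|\lesssim t^{-|a|}(1+|z-y|/t)^L\qquad(|a|\le L). \tag{12}$$

If $B(y,t)\subset Q_i$ and $\epsilon_Lt\ge t_n$, then by (7) the group $X_i$ contains at least $cnt^d$ disjoint stencils. Averaging the corresponding predictors gives

$$
v_i\lesssim\sup_{\text{stencils}}\Big\|Y(x)-\sum_jl_j(x)Y(u_j)\Big\|^2+\frac{\eta\,(1+|x-y|/t)^{2L}}{nt^d}. \tag{13}
$$

When $\eta=0$, (13) holds as soon as $X_i$ contains one stencil.

## Appendix B: Proof of Proposition 2

Under (3), $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. A change of variables in the Fourier integral gives $\|\varphi_\rho\|_{\mathcal H}\lesssim\rho^{-\nu}$ for $\rho\le\sqrt d$.

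Let $v_*=\min_iv_i$. For $\tau>0$, let $D_\tau=\{x\in D:\operatorname{dist}(x,X)\ge\tau n^{-1/d}\}$, which has volume at least $1-C\tau^d$. Constants in estimates restricted to $D_\tau$ may depend on $\tau$.

**Lemma 2.** *Assume (3), with any $\nu>0$ and $\eta\ge0$.*

*(i) For every $i$, $v_i\gtrsim r_i^{2\nu}$. On $D_\tau$, $v_*\ge v_{\rm full}\gtrsim1/N$.*

*(ii) If $\eta=0$ or $p\le n^{d/(2\nu+d)}$, then $\mathbb E[v_*^2\mathbf 1_G]\lesssim N^{-2}$, and $v_*\le n^{-c}$ on $G$ for some $c>0$.*

*Proof.* Let $b=n^{-1/(2\nu+d)}$.

(i) Apply (10) to $\varphi_\rho$. For the first claim, take $\rho=r_i$ when $r_i>0$. For the second, take $\rho=\tau n^{-1/d}$ if $\eta=0$. If $\eta>0$, take $\rho=b$ and use (7) together with $b^{-2\nu}=nb^d=N$.

(ii) Let $Q_i$ contain $x$, and let $t\le\ell$. The homothety with center $x$ and ratio $\kappa t/\ell$ shows that $Q_i\cap B(x,t)$ contains a ball of radius $\kappa^2t$. Take $L=\lceil\nu\rceil$. For any stencil in this ball, (12) and Taylor's formula give

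$$\Big|1-\sum_jl_j(x)e^{\mathrm i\,\omega\cdot(u_j-x)}\Big|\lesssim\min\big(1,(t|\omega|)^{L+1}\big).$$

Integrating the square against $\hat k$ bounds the first term of (13) by $Ct^{2\nu}$. If $\eta>0$, the choice $t=b\le\ell$ gives $v_*\lesssim1/N$.

If $\eta=0$, let $h$ be the smallest $t\in\{2^jn^{-1/d}:j\ge0\}$ such that every ball of radius $\epsilon_L\kappa^2t$ in $D\cap B(x,t)$ meets $X$. On $G$, $h\lesssim t_n=o(\ell)$. Therefore $v_*\lesssim h^{2\nu}\lesssim t_n^{2\nu}$.

For each such $t\le1$, there is a family of $O(1)$ deterministic balls of radius $\epsilon_L\kappa^2t/2$ such that each of the balls above contains one of them. Thus (H1) gives $\mathbb P(h>t)\lesssim e^{-cnt^d}$. Summing over $j$ yields $\mathbb E[h^{4\nu}\mathbf 1_G]\lesssim n^{-4\nu/d}$. ∎

In the setting of Proposition 2, for $a\in\{1/2,1\}$,

$$\sum_{r_i\ge\ell}\beta_iv_i^{-a}\lesssim p+\lambda N^a. \tag{14}$$

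If $2a\nu<d$, this follows from Lemma 2(i), the first part of (8), and $\beta_i\lesssim v_i^{-\epsilon}$ with $\epsilon$ small. Otherwise $\eta=0$, and one uses $\beta_i\lesssim\lambda$ with the second part of (8).

Only $O(1)$ cells have $r_i<\ell$. Hence, on $D_\tau$,

$$\sum_{r_i<\ell}\beta_iv_i^{-a}\lesssim\lambda N^a,\qquad S_1\lesssim p+\lambda N. \tag{15}$$

### B.1 Upper bound

If $p>\lambda N$, the bound $\mathcal E\lesssim1$ of Lemma 1 suffices. Otherwise Lemma 2(ii) applies, because $\lambda N=o(n^{d/(2\nu+d)})$ when $\eta>0$ and $\nu<d/2$.

Suppose $v_*>0$, since otherwise $\mathcal E=0$. Let $\beta_*$ be the coefficient of a group with variance $v_*$. Then $\beta_*\gtrsim\lambda$, $\beta_i\le\beta_*$ and $S_1\ge\beta_*/v_*$. In particular, $\beta_iv_i^{-1/2}/S_1\le\sqrt{v_*}$ for every $i$. Use this for the cells with $r_i<\ell$, and use (14) for the others. Lemma 1 gives

$$\sqrt{\mathcal E}\lesssim\sqrt{v_*}+\Big(\frac p\lambda+\sqrt N\Big)v_*.$$

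Squaring and taking expectations yields $\mathbb E\,\mathcal E(x)\lesssim1/N+(p/(\lambda N))^2$, uniformly in $x$.

### B.2 Lower bound for the products of experts

For all four methods, $\mathcal E\ge v_{\rm full}$, so $R_n\gtrsim1/N$. For POE and GPOE, Proposition 1(i), Lemma 1 and (15) give, on $D_\tau$,

$$\sqrt{\mathcal E}\gtrsim\frac p{p+\lambda N}. \tag{16}$$

Since $\tau$ is arbitrary, this proves (4) and (5) for these two methods.

### B.3 Lower bound for the committee machines when $\nu<d/2$

For BCM and RBCM, $\sqrt{\mathcal E}\ge\|W\|/(1+S_1)$. Thus (16) holds at every $x\in D_\tau$ where $\|W\|\gtrsim p$.

Since $\nu<d/2$, Lemma 2(i) gives $\beta_iv_i^{-1/2}\lesssim r_i^{-d/2}$ for $r_i\ge\ell$. By (11), (9), (8) and (15),

$$\Lambda(\varphi_\rho)\ge c_1p-Cp\rho^{d/2-\nu}-C_\tau\rho^{-\nu}\lambda\sqrt N\qquad\text{on }D_\tau.$$

Fix $\rho$ so small that the second term is at most $c_1p/3$. There is then a constant $K_\tau$ such that $\Lambda(\varphi_\rho)\ge c_1p/3$ whenever $p\ge K_\tau\lambda\sqrt N$. In that case (9) gives $\|W\|\gtrsim p$ on $D_\tau$, and (16) follows. In particular, (5) holds.

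If $p<K_\tau\lambda\sqrt N$, the right side of (4) has order $1/N$, and the bound $R_n\gtrsim1/N$ suffices.

### B.4 Lower bound for the committee machines when $\nu\ge d/2$

Here $\eta=0$, and (H2) excludes $p\gtrsim\lambda N$. It suffices to prove that $\|W\|\gtrsim p$ on a fixed box $E\subset D$. Indeed, (16) then holds on $E\cap D_\tau$, whose volume is bounded below for small $\tau$.

Let $s=\lceil\nu\rceil-1$ and fix $\theta$ with $\frac23(\nu-s)<\theta<\nu-s$. Write $P_yf$ for the Taylor polynomial of degree $s$ of $f$ at $y$, and set $|f|_y=\max_{|a|\le s}|\partial^af(y)|$. The Sobolev embedding $\mathcal H\subset C^{s,\theta}$ gives

$$|g(z)-P_yg(z)|\lesssim\|g\|_{\mathcal H}\,|z-y|^{s+\theta}. \tag{17}$$

The next lemma shows that, at short range, a sub-model acts like Taylor extrapolation.

**Lemma 3.** *For every $i$, $v_i\lesssim(|x-y_i|+\ell)^{2(s+\theta)}$. Moreover, there is a constant $C$ such that, for every compact set $\mathcal F\subset\mathcal H$,*

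$$|f(x)-\Delta_i(f)-P_{y_i}f(x)|\le C|x-y_i|^{s+\theta}|f|_{y_i}+o(1), \tag{18}$$

*uniformly over $f\in\mathcal F$, $x\in D$, $i$ and outcomes in $G$.*

*Proof.* The group $X_i$ contains a stencil with $L=s$ in $B(y_i,\kappa\ell)$. By (12), (17) and reproduction of $P_{y_i}g$,

$$\Big|g(x)-\sum_jl_j(x)g(u_j)\Big|\lesssim\|g\|_{\mathcal H}(|x-y_i|+\ell)^{s+\theta}.$$

Taking the supremum over the unit ball of $\mathcal H$ proves the first claim.

For the second, note that $f(x)-\Delta_i(f)$ is the value at $x$ of the orthogonal projection of $f$ onto $\operatorname{span}\{k(\cdot,z):z\in X_i\}$. Take any sequence of outcomes, groups, functions $f^{(n)}\in\mathcal F$ and points $x^{(n)}$. Let $y^{(n)}$ be the corresponding centers and $g^{(n)}$ the projections. Along a subsequence, $x^{(n)}\to x$, $y^{(n)}\to y$, $f^{(n)}\to f$ in $\mathcal H$ and $g^{(n)}\to g$ weakly. By the Sobolev embedding and the Arzelà–Ascoli theorem, both sequences of functions converge in $C^s$ on compact sets. It therefore suffices to prove

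$$|g(x)-P_yf(x)|\le C|x-y|^{s+\theta}|f|_y, \tag{19}$$

with $C$ independent of these choices.

The function $g^{(n)}-f^{(n)}$ is bounded in $\mathcal H$ and vanishes on the stencil. By (17), its Taylor polynomial at $y^{(n)}$ is $O(\ell^{s+\theta})$ on the stencil. Lagrange interpolation and (12) give $|g^{(n)}-f^{(n)}|_{y^{(n)}}=O(\ell^\theta)$. Hence $P_yg=P_yf$.

If $u\in C_c^\infty$ vanishes near $y$, it eventually vanishes on the group, so $\langle g,u\rangle_{\mathcal H}=0$. The distribution $u\mapsto\langle g,u\rangle_{\mathcal H}$ is thus supported at $y$, and equals $q(\partial)u(y)$ for some polynomial $q$. Its continuity on $\mathcal H$ requires $\int|q(\mathrm i\omega)|^2\hat k(\omega)\,d\omega<\infty$. By (3), this forces $\deg q<\nu$, that is, $\deg q\le s$.

By density, $\langle g,u\rangle_{\mathcal H}$ depends only on $P_yu$ for every $u\in\mathcal H$. Let $\chi\in C_c^\infty$ be a fixed function equal to one near $D$. Then

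$$\|g\|_{\mathcal H}^2=\langle g,\chi P_yf\rangle_{\mathcal H}\lesssim\|g\|_{\mathcal H}\,|f|_y.$$

Together with (17) and $P_yg=P_yf$, this proves (19). ∎

The next step constructs a test function whose Taylor extrapolations to $x$ all have the same sign. This rules out cancellation between the groups.

Let $\mathbf e=(1,0,\dots,0)$. Let $\psi\ge0$ be smooth on the unit sphere, supported in $\{u:u_1<-1/2\}$, with $\psi(-\mathbf e)=1$. Let $\Phi$ be smooth, zero on $(-\infty,1/2]$, with $(-1)^s\Phi^{(s+1)}>0$ on $(1/2,\infty)$.

The function $\psi(z/|z|)\Phi(|z|)$ vanishes when $z_1>-3/2$ and $|z|\ge3$. It therefore coincides on $\{z_1>-3/2\}$ with some $F\in C_c^\infty$. On the half-space $\{z_1\ge-1\}$, $F(z)=0$ unless $1/2\le|z|\le2$. Taylor's formula along the segment from $z$ to $0$ gives, on this half-space,

$$\Gamma(z):=P_zF(0)=\psi(z/|z|)\int_0^{|z|}\Phi^{(s+1)}(t)\frac{(-t)^s}{s!}\,dt\ge0.$$

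Moreover, $\Gamma\ge c>0$ on a fixed ball around $-\frac34\mathbf e$.

For small $\delta>0$, let $E=[\delta,2\delta]\times[1/4,3/4]^{d-1}$. For $x\in E$ with first coordinate $x_1$, set $f=F((\cdot-x)/x_1)$. These functions form a compact subset of $\mathcal H$. They satisfy $f(x)=0$, $|f|_y\lesssim\delta^{-s}$, and $P_yf(x)=\Gamma((y-x)/x_1)\ge0$ for $y\in D$. Until $\delta$ is fixed, constants do not depend on $\delta$, provided that $n$ is large in terms of $\delta$.

Let $\mathcal I=\{i:\delta/4\le r_i\le4\delta\}$, so that $\#\mathcal I\lesssim p\delta^d$. For $i\notin\mathcal I$, $f$ vanishes on $Q_i$, and the $i$-th term of $\Lambda(f)$ is zero. For $i\in\mathcal I$, Lemmas 2(i) and 3 give

$$-\Delta_i(f)\ge\Gamma\Big(\frac{y_i-x}{x_1}\Big)-C\delta^\theta,\qquad
c\,\delta^{-2(s+\theta)}\le\frac{\beta_i}{v_i}\le C\delta^{-2\nu}\log\frac1\delta.$$

At least $cp\delta^d$ of these indices have $\Gamma((y_i-x)/x_1)\ge c$. Hence

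$$-\Lambda(f)\ge p\delta^d\Big(c\,\delta^{-2(s+\theta)}-C\delta^{\theta-2\nu}\log\frac1\delta\Big).$$

Since $3\theta>2(\nu-s)$, the bracket is positive for small $\delta$. Fix such a $\delta$. Then (9) gives $\|W\|\gtrsim p$ on $E$, which completes the proof of Proposition 2. ∎

## Appendix C: Proof of Proposition 3

Put $\mu=n\ell^{d+2J}$, so that $p=o(n^{d/(d+2J)})$ is equivalent to $\mu\to\infty$. Note that $2J<d\le2J+2$. By (6), $\int|\omega|^{2J}\hat k(\omega)\,d\omega<\infty$. Hence $Y$ has mean square derivatives up to order $J$, and $\|f\|_{C^J}\lesssim\|f\|_{\mathcal H}$.

### C.1 Proof of (i)

Let $\varpi(r)=r^d\log(2+1/r)$, an increasing function with $\varpi(0)=0$. At distance $r\le\sqrt d$, the remainder of the Taylor expansion of $Y$ of degree $J$ has variance at most

$$C\int\min\big((r|\omega|)^{2J+2},(r|\omega|)^{2J}\big)(1+|\omega|)^{-2d}\,d\omega\lesssim\varpi(r).$$

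The last bound follows by splitting the integral at $|\omega|=1/r$. Apply (13) with $L=J$ to $B(y_i,\kappa\ell)$. Stencils reproduce the Taylor polynomial of $Y$ at $y_i$, and $\sum_j|l_j(x)|\lesssim\ell^{-J}$. Therefore

$$v_i\lesssim\varpi(|x-y_i|)+\epsilon_n,\qquad\epsilon_n=\ell^{-2J}\varpi(\ell)+\eta/\mu\to0.$$

Since $\operatorname{vol}(Q_i)\lesssim1/p$,

$$\frac1p\sum_i\frac1{v_i}\gtrsim\int_D\frac{dz}{\varpi(|x-z|+\ell/\kappa)+\epsilon_n}\gtrsim\int_0^{1/2}\frac{r^{d-1}\,dr}{\varpi(r+\ell/\kappa)+\epsilon_n}.$$

The last integral tends to infinity by Fatou's lemma, because $\int_0^{1/2}dr/(r\log(2+1/r))=\infty$. Proposition 1(iii) gives $H\to0$ uniformly in $x$ and on $G$, and Lemma 1 concludes.

### C.2 Proof of (ii)

Here $\eta>0$ and $\mu\lesssim1$. By (H2), this forces $J\ge1$. Let $K=[-1,1]^d$, which contains all differences of points of $D$.

*Step 1: $\mathcal H$ is dense in $C^J(K)$.* Otherwise some nonzero continuous linear form on $C^J(K)$ vanishes on $\mathcal H$. Smooth functions are dense in $C^J(K)$, so this form is a nonzero compactly supported distribution. Its value $q(\omega)$ on $z\mapsto e^{\mathrm i\,\omega\cdot z}$ is analytic in $\omega$ and is $O((1+|\omega|)^J)$.

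The form vanishes on every $k(\cdot,z)$, so the integrable function $q\hat k$ has zero Fourier transform. Thus $q$ vanishes on a set of positive measure, hence everywhere. This is a contradiction.

Consequently there are $f_a\in\mathcal H$, $|a|\le J$, arbitrarily close to the monomials $z^a$ in $C^J(K)$. The matrix of their Taylor coefficients at $0$ is close to the identity. After multiplying by its inverse, one may also assume that the Taylor polynomial of degree $J$ of $f_a$ at $0$ is exactly $z^a$.

For a unit vector $u$, let $g_u=\sum_{|a|=J}\frac{J!}{a!}u^af_a$. If the approximation is close enough, Taylor's formula gives

$$\|g_u\|_{\mathcal H}\lesssim1,\qquad|g_u(z)-(u\cdot z)^J|\le\tfrac12|z|^J\quad\text{on }K.$$

*Step 2: products of experts.* Let $y$ be a point of $Q_i$ farthest from $x$, so that $|x-y|\gtrsim r_i+\ell$. Take $u=(x-y)/|x-y|$ and $f=g_u(\cdot-y)$. Then $f(x)\ge|x-y|^J/2$ and $\sum_{z\in X_i}f(z)^2\lesssim n\ell^{d+2J}\lesssim1$. By (10),

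$$v_i\gtrsim(r_i+\ell)^{2J}. \tag{20}$$

Since $2J<d$, (8) gives $S_1\lesssim p$. Lemma 1 then gives $H\gtrsim1$ for every $x\in D$. By Proposition 1(i), the claim holds for POE and GPOE.

*Step 3: committee machines.* For $f\in C^J(D)$, let
$$g=\sum_{|a|<J}\frac{\partial^af(y_i)}{a!}\,f_a(\cdot-y_i).$$
Then $\|g\|_{\mathcal H}\lesssim\|f\|_{C^J}$, and $|(f-g)(z)|\lesssim\|f\|_{C^J}|z-y_i|^J$ on $D$. Use (9) for $g$, together with $\eta\sum w_z^2\le v_i$ and (20). This yields

$$
\begin{aligned}
|\Delta_i(f)|&\le|\Delta_i(g)|+|(f-g)(x)|+\Big|\sum_{z\in X_i}w_z(f-g)(z)\Big|\\
&\lesssim\|f\|_{C^J}\Big(\sqrt{v_i}+(r_i+\ell)^J+\sqrt{v_i\mu/\eta}\Big)\lesssim\|f\|_{C^J}\sqrt{v_i}.
\end{aligned}
$$

The $i$-th term of $\Lambda(f)$ is therefore at most $C\|f\|_{C^J}\beta_iv_i^{-1/2}$ in absolute value. By (20) and $J<d/2$, one has $\beta_iv_i^{-1/2}\lesssim(r_i+\ell)^{-d/2}$. Hence (8) and (11) give

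$$|\Lambda(f)|\le Cp\|f\|_{C^J(D)},\qquad\Lambda(\varphi_\rho)\ge c_1p-Cp\rho^{d/2-J}.$$

Fix $\rho$ so that $\Lambda(\varphi_\rho)\ge c_1p/2$. By Step 1, there is a fixed $\tilde\varphi\in\mathcal H$ so close to $\varphi(\cdot/\rho)$ in $C^J(K)$ that $\Lambda(\tilde\varphi(\cdot-x))\ge c_1p/4$ for every $x\in D$. The norm of $\tilde\varphi(\cdot-x)$ depends neither on $x$ nor on $n$, so (9) gives $\|W\|\gtrsim p$. Finally,

$$\sqrt{\mathcal E(x)}\ge\frac{\|W\|}{1+S_1}\gtrsim1$$

for every $x\in D$, on the event $G$. ∎
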